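\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Regression Mean Shift and the Local Geometry of the Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression mean shift partitions the input space by climbing a kernel regression estimator in which each response is divided by a density estimate at its own design point. We ask for which design distributions this normalization works, and answer the question for the Gaussian kernel with no assumption on the design. The estimator is $L_1$ consistent if and only if the design, magnified around a random point, approaches the class of measures that give the same mass to all balls of a given radius centered on their support. Changing the weights is no remedy: on an Ahlfors regular design of non-integer dimension, no nonnegative combination of kernels centered at the sample points is consistent. We also show that, at almost every point, the mean shift step is of smaller order than the bandwidth if and only if the design is flat at that point. For designs with positive and finite lower and upper densities, this characterizes rectifiability. On the real line, a lack of flatness on a set of positive dimension forces polynomially many spurious modes.
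\end{abstract}

\section{Introduction}

The mean shift (MS) algorithm of Fukunaga and Hostetler (1975) repeatedly moves a point to a weighted average of the nearby sample points, and in doing so climbs a kernel density estimator (KDE). It needs no step length, and its ascent property holds for any combination of kernels with nonnegative weights (see Cheng, 1995, and Comaniciu and Meer, 2002). Qiao and Shehu (2021) used this to estimate the modes of a regression function and to partition the input space into their basins of attraction. They found the quotient form of the Nadaraya-Watson (NW) estimator unsuitable for mean shift, and replaced it by an estimator of Mack and M\"uller (1989). In this paper we determine what this replacement requires of the distribution of the inputs.

Let $(X_1,Y_1),\cdots,(X_n,Y_n)$ be i.i.d.\ copies of $(X,Y)\in\R^d\times\R$, and call the law $\mu$ of $X$ the design. Let $P$ be the kernel matrix of $X_1,\cdots,X_n$, with each row normalized to sum to one. The fitted values of the NW estimator are obtained by applying $P$ to the responses, and those of the Mack-M\"uller estimator by applying its transpose $P^T$. The first estimator is consistent for every design (Devroye and Wagner, 1980; Devroye and Krzy\.zak, 1989). For the second we ask (1) for which designs it is consistent, and (2) for which designs its mean shift steps are short compared with the bandwidth, as they must be if they are to follow the gradient of the regression function. Neither question needs $\mu$ to have a density. Designs without one are natural for inputs such as molecular conformations or states of a dynamical system.

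The results on this estimator that we know of assume a regular design density. See Mack and M\"uller (1989), Jones et al.\ (1994), and Linton and Jacho-Ch\'avez (2010). The uniform rates of Qiao and Shehu (2021) are obtained for a density that is bounded away from zero and has three derivatives. The same division by a KDE is the first step in the construction of diffusion maps, where it has been analyzed for smooth densities on smooth manifolds (Coifman and Lafon, 2006; Hein et al., 2007). All of these are sufficient conditions, and we are not aware of any necessary one.

Our answers use the tangent measures of Preiss (1987) and are related to the theorem of Marstrand (1964) that densities exist only in integer dimensions. The closest results to our answer to (2) concern the local center of mass of a measure, which is the population version of the \emph{ordinary} mean shift. Mattila (1995a) and Mattila and Preiss (1995) studied measures for which this center of mass is never displaced, and derived from them flatness and rectifiability criteria in terms of singular integrals. For later developments see Mayboroda and Volberg (2009), Jaye and Merch\'an (2018), and Villa (2019). These results do not apply to regression mean shift, for two reasons.
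\begin{itemize}
\item[(1)] The measure being averaged is $\mu$ divided by its own smoothed version. It is nonlinear in $\mu$ and changes with the bandwidth, so different scales give conditions on different measures.
\item[(2)] Consistency only says that a local average of the reciprocal KDE has the right value. Cancellation within this average has to be ruled out, although the KDE of a general design ranges over many orders of magnitude.
\end{itemize}
We deal with (2) by a localized entropy inequality. For (1), we use the fact that the reweighted measures have uniformly bounded local mass, whatever $\mu$ is. This lets us adapt three known ideas without any doubling or density hypothesis: the use of analyticity by Kirchheim and Preiss (2002), the large-scale expansion of Mattila and Preiss (1995), and the connectedness argument of Preiss (1987), for a recent use of which see Pigati (2026). Our contributions, all for the Gaussian kernel, are as follows.

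\begin{itemize}
\item[1.] We give a necessary and sufficient geometric condition on the design for the $L_1$ consistency of the estimator (see Theorem~\ref{thm:consistency}).
\item[2.] We show that on Ahlfors regular designs of non-integer dimension, no choice of nonnegative weights on the sample points is consistent (see Theorem~\ref{thm:weights}). In this sense the mean shift form is incompatible with universal consistency.
\item[3.] We prove that, almost everywhere, the regression mean shift is of smaller order than the bandwidth exactly at the flat points of the design (see Theorem~\ref{thm:flat}). For $d=1$ we bound from below the number of modes created by the other points (see Theorem~\ref{thm:modes}).
\end{itemize}

The rest of the paper is arranged as follows. Section~\ref{sec:algorithm} describes the algorithm for a general design and introduces the geometric notions. The main results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:examples} gives examples that separate the conditions. Section~\ref{sec:discussion} discusses limitations and open questions. All proofs are in Section~\ref{sec:proofs} and the appendix.

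\section{Regression Mean Shift for a General Design}\label{sec:algorithm}

Let $K(x)=\exp(-\|x\|^2/2)$ and $K_h(x)=K(x/h)$. Following Qiao and Shehu (2021), we transform the responses by a positive increasing function $\xi$, and write $\wt Y_i=\xi(Y_i)$ and $\wt r(x)=\E(\xi(Y)\,|\,X=x)$. Their estimator of $\wt r$ is
\begin{align}\label{rstar}
\wh r_*(x)=\sum_{i=1}^n\frac{\wt Y_i\,K_h(x-X_i)}{\sum_{j=1}^nK_h(X_i-X_j)},
\end{align}
in which the normalizing factors of the KDE have cancelled. The algorithm iterates $z\mapsto z+\wh m_*(z)$, where the regression mean shift is
\begin{align}\label{mstar}
\wh m_*(x)=h^2\,\frac{\nabla\wh r_*(x)}{\wh r_*(x)}.
\end{align}

We need population versions of these objects for a class of measures that is closed under magnification. Let $\mathcal G$ be the set of nonzero Radon measures $\nu$ on $\R^d$ with $\int K_a\,d\nu<\infty$ for all $a>0$. For $\nu\in\mathcal G$ define
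\begin{align}\label{population}
F_h^\nu=K_h*\nu,\qquad \rho_h^\nu(dy)=\frac{\nu(dy)}{F_h^\nu(y)},\qquad t_h^\nu=K_h*\rho_h^\nu .
\end{align}
The superscript is dropped when $\nu=\mu$. The function $t_h$ is the population version of (\ref{rstar}) with all responses equal to one, which Qiao and Shehu (2021) call an estimator of unity. It always satisfies $\int t_h\,d\mu=1$.

\subsection{Blow-ups of the Design}

Let $B(x,a)$ be the closed ball with center $x$ and radius $a$, and let $\mathcal H^k$ be the $k$-dimensional Hausdorff measure. The blow-up of $\nu\in\mathcal G$ at the point $x$ and scale $h$ is the measure
\[
\nu_{x,h}(A)=\nu(x+hA)/F_h^\nu(x).
\]
It satisfies $\int K\,d\nu_{x,h}=1$, and a change of variables gives
\begin{align}\label{scaling}
(\nu_{x,h})_{z,a}=\nu_{x+hz,\,ah},\qquad t_a^{\nu_{x,h}}(z)=t_{ah}^\nu(x+hz).
\end{align}
We write $\nu_j\to\nu$ in $\mathcal G$ if the finite measures $K_m\nu_j$ converge weakly to $K_m\nu$ for every integer $m\ge1$. This convergence is induced by a separable metric, which we fix and denote by $D$. Two closed subsets of $\mathcal G$ will be used.
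\begin{itemize}
\item $\mathcal U$ consists of the $\nu\in\mathcal G$ with $\int K\,d\nu=1$ such that $\nu(B(z,a))=\nu(B(0,a))$ for all $z\in\supp\nu$ and $a>0$. These are known as \emph{uniformly distributed} measures (Kirchheim and Preiss, 2002). Examples are the natural measures on subspaces, lattices, spheres and regular polygons that contain the origin.
\item $\mathcal F_k$, for $k=0,\cdots,d$, consists of the \emph{flat} measures $(2\pi)^{-k/2}\mathcal H^k|_V$, where $V$ is a $k$-dimensional linear subspace. It is a compact subset of $\mathcal U$.
\end{itemize}
We say that $\mu$ is \emph{asymptotically uniform} if $D(\mu_{X,h},\mathcal U)\to0$ in probability as $h\to0$, where $X\sim\mu$. We say that $\mu$ is \emph{flat at $x$} if $D(\mu_{x,h},\mathcal F_k)\to0$ as $h\to0$ for some $k$.

A measure is $k$-rectifiable if it is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many Lipschitz images of $\R^k$. The local dimension of $\mu$ at $x$ is $\lim_{h\to0}\log\mu(B(x,h))/\log h$, when the limit exists. The next lemma collects some standard facts in our notation.

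\begin{lemma}\label{lem:basic}
(1) If $D(\mu_{x,h},\mathcal F_k)\to0$, then $\mu$ has local dimension $k$ at $x$. (2) If $\mu$ is a finite sum of rectifiable measures, possibly of different dimensions, then it is flat at $\mu$-almost every point. (3) If $\mu$ is flat at $\mu$-almost every point, then it is asymptotically uniform.
\end{lemma}

\section{Theoretical Analysis}\label{sec:theory}

Throughout, $\mu$ is an arbitrary Borel probability measure on $\R^d$, and $\wh r_*$ and $\wh m_*$ are computed with a deterministic bandwidth $h=h_n$. For a multi-index $\alpha$, we write $\partial^\alpha$ for the corresponding partial derivative and $|\alpha|$ for its order. We make two assumptions.

\medskip
Assumption {\bf R}: There are constants $0<C_\ell\le C_u<\infty$ such that $\xi(Y)\in[C_\ell,C_u]$, and $\wt r:\R^d\to[C_\ell,C_u]$ is continuous.

\medskip
Assumption {\bf H}: As $n\to\infty$, $h_n\to0$, $nh_n^d/\log n\to\infty$, and $h_{n+1}/h_n\to1$.

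\medskip
The bounds in {\bf R} are those imposed by Qiao and Shehu (2021) on their transformation {\bf T1}. Assumption {\bf H} holds for $h_n=cn^{-\beta}$ with $0<\beta<1/d$. Our first result separates the role of the responses from that of the design.

\begin{theorem}\label{thm:reduction}
Under assumptions {\bf R} and {\bf H}, for $\mu$-almost every $x$ we have almost surely
\[
\wh r_*(x)-\wt r(x)\,t_{h_n}(x)\to0,\qquad h_n\big[\nabla\wh r_*(x)-\wt r(x)\nabla t_{h_n}(x)\big]\to0 .
\]
Moreover, $\int|\wh r_*-\wt r\,t_{h_n}|\,d\mu\to0$ almost surely.
\end{theorem}

\subsection{Consistency}

Define
\[
\delta(h)=\int|t_h-1|\,d\mu,\qquad
\Gamma(h)=\iint K_h(x-y)\Big|\frac1{F_h(x)}-\frac1{F_h(y)}\Big|\,\mu(dx)\mu(dy).
\]
Consider the random walk that jumps from $x$ according to $K_h(x-y)\mu(dy)/F_h(x)$. Then $\delta(h)$ measures how far $\mu$ is from being stationary for this walk, and $\Gamma(h)$ measures how far it is from being reversible. The following inequality shows that approximate stationarity forces approximate reversibility, uniformly in the design and the bandwidth.

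\begin{proposition}\label{prop:entropy}
There is a constant $C$ depending only on $d$ such that for all $\mu$ and all $h>0$,
\[
\delta(h)\le\Gamma(h)\le C\sqrt{\delta(h)\log(4/\delta(h))},
\]
where the right-hand side is zero if $\delta(h)=0$.
\end{proposition}

\begin{theorem}\label{thm:consistency}
Under assumptions {\bf R} and {\bf H}, the following are equivalent:
\begin{itemize}
\item[(1)] $\int|\wh r_*-\wt r|\,d\mu\to0$ in probability;
\item[(2)] $\delta(h_n)\to0$;
\item[(3)] $\Gamma(h_n)\to0$;
\item[(4)] $\mu$ is asymptotically uniform.
\end{itemize}
When they hold, the convergence in (1) is almost sure.
\end{theorem}

\begin{remark}$\;$\\
a). Condition (4) involves neither the responses nor the bandwidths. Hence consistency for one regression function and one bandwidth sequence implies consistency for all those allowed by {\bf R} and {\bf H}.\\
b). By Lemma~\ref{lem:basic}, the estimator is consistent for every design with a Lebesgue density, however rough. It is also consistent for mixtures of such designs with atoms and with densities on submanifolds of any dimensions.
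\end{remark}

\subsection{Arbitrary Weights}

When (\ref{rstar}) fails, one may look for better weights. The mean shift iteration climbs any function $\sum_iw_iK_h(\cdot-X_i)$ with $w_i\ge0$. However the $w_i$ are computed, even with knowledge of $\mu$ and $\wt r$, the $L_1(\mu)$ error of such a function is at least
\[
e(h)=\inf_\rho\int|K_h*\rho-\wt r|\,d\mu ,
\]
where the infimum is over all finite nonnegative measures $\rho$ on $\supp\mu$. The design is called \emph{Ahlfors regular of dimension $s$} if for some $A\ge1$,
\begin{align}\label{ahlfors}
A^{-1}a^s\le\mu(B(x,a))\le Aa^s,\qquad x\in\supp\mu,\;0<a\le1 .
\end{align}

\begin{theorem}\label{thm:weights}
Suppose that assumptions {\bf R} and {\bf H} hold and that $\mu$ is Ahlfors regular of dimension $s$.
\begin{itemize}
\item[(1)] If $s$ is not an integer, then $\limsup_{n\to\infty}e(h_n)>0$.
\item[(2)] If $d-1<s<d$, then $\liminf_{h\to0}e(h)>0$.
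\end{itemize}
\end{theorem}

\begin{remark}
Part (2) also rules out all data-driven bandwidths that tend to zero. It applies, for instance, to the natural measures on the Cantor set in $\R$ and on the Sierpi\'nski gasket in $\R^2$, even when the responses are constant. The NW estimator reproduces constant responses exactly.
\end{remark}

\subsection{The Mean Shift Vector and the Modes}

The algorithm is meant to imitate gradient ascent on $\log\wt r$. By (\ref{mstar}), its steps should then have length $O(h^2)$. We characterize a much weaker property, namely that they have length $o(h)$.

\begin{theorem}\label{thm:flat}
Under assumptions {\bf R} and {\bf H}, for $\mu$-almost every $x$ the following holds almost surely.
\begin{itemize}
\item[(1)] If $\mu$ is flat at $x$, then $\wh m_*(x)/h_n\to0$ and $\wh r_*(x)\to\wt r(x)$.
\item[(2)] If $\mu$ is not flat at $x$, then
\[
\limsup_{n\to\infty}\|\wh m_*(x)\|/h_n>0\quad\text{and}\quad\limsup_{n\to\infty}h_n\|\nabla\wh r_*(x)\|>0 .
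\]
\end{itemize}
\end{theorem}

In case (2) the estimated gradient is of order $1/h_n$ along a subsequence. By Theorem~\ref{thm:reduction}, its direction along that subsequence is asymptotically that of $\nabla t_{h_n}(x)$, which does not depend on the responses.

\begin{corollary}\label{cor:rect}
Suppose that assumptions {\bf R} and {\bf H} hold, and that for some $s>0$ and $\mu$-almost every $x$,
\[
0<\liminf_{a\to0}a^{-s}\mu(B(x,a))\le\limsup_{a\to0}a^{-s}\mu(B(x,a))<\infty .
\]
Then $\wh m_*(x)/h_n\to0$ almost surely for $\mu$-almost every $x$ if and only if $s$ is an integer and $\mu$ is $s$-rectifiable.
\end{corollary}

On the real line, steep gradients can be converted into a count of local modes.

\begin{theorem}\label{thm:modes}
Let $d=1$ and suppose that assumptions {\bf R} and {\bf H} hold. Let $I$ be a bounded open interval, $N$ the set of points of $I$ at which $\mu$ is not flat, and $\wh M_n$ the number of local modes of $\wh r_*$ in $I$. If $\gamma>0$ is such that $\mu(N\setminus Z)>0$ for every Borel set $Z$ of Hausdorff dimension less than $\gamma$, then almost surely
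\[
\limsup_{n\to\infty}\frac{\log(1+\wh M_n)}{\log(1/h_n)}\ge\gamma .
\]
\end{theorem}

\section{Examples}\label{sec:examples}

The first example below shows that the failure need not come from gaps in the support. The other two show that consistency is strictly weaker than flatness, and that it is not determined by dimension or by rectifiability.

\begin{proposition}\label{prop:examples}$\;$
\begin{itemize}
\item[(1)] Let the binary digits of $X\in[0,1]$ be i.i.d.\ Bernoulli$(p)$, where $0<p<1$ and $p\ne1/2$. Then $\supp\mu=[0,1]$ and $\mu$ is not asymptotically uniform. Theorem~\ref{thm:modes} applies to every nonempty open interval $I\subset[0,1]$ with $\gamma=-p\log_2p-(1-p)\log_2(1-p)$.
\item[(2)] For every $s\in(0,1)$ there is an asymptotically uniform design on $\R^2$ that has local dimension $s$ at every point of its support.
\item[(3)] There is an asymptotically uniform design on $\R^4$ that is Ahlfors regular of dimension $1$ and is flat at no point of its support. In particular it is not rectifiable.
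\end{itemize}
\end{proposition}

In (1), the estimator has at least $h_n^{-\gamma+o(1)}$ modes in any given interval along a subsequence, even if the regression function is linear and there is no noise. Part (2) shows that Ahlfors regularity in Theorem~\ref{thm:weights} cannot be weakened to the existence of a local dimension.

\section{Discussions}\label{sec:discussion}

Moving the normalization from the evaluation point to the sample points is what gives a regression estimator the mean shift form. We have shown that this move costs universal consistency, and we have identified the designs for which consistency survives and the points at which the steps remain short.

The results have three limitations. First, they concern the Gaussian kernel, whose analyticity we use. This kernel is covered by the convergence analysis of Qiao and Shehu (2021), while their rates are stated for compactly supported kernels. Second, flatness is necessary for $\nabla\wh r_*$ to stay bounded, but we do not claim that it is sufficient for recovering modes or basins. We do not know whether boundedness of $\nabla\wh r_*$ almost everywhere forces $\mu$ to be a sum of rectifiable measures without the density bounds in Corollary~\ref{cor:rect}. Third, we count modes only for $d=1$. In higher dimensions a steep gradient may come from a ridge that carries few modes, and a different argument would be needed.

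\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may differ from line to line. We use two standard facts about a Radon measure $\nu$ on $\R^d$ (see Mattila, 1995b, Chapter 2). First, $\liminf_{h\to0}h^{-d}\nu(B(x,h))>0$ for $\nu$-almost every $x$. Second, $\nu$-almost every point $x$ of a Borel set $E$ is a density point, meaning that $\nu(B(x,h)\setminus E)/\nu(B(x,h))\to0$.

We also use the following observation. If $b_n>0$, $b_n\to0$ and $b_{n+1}/b_n\to1$, then
\begin{align}\label{allscales}
\text{for all $u_j\to0$ and $a>0$ there are $n_j\to\infty$ with $b_{n_j}/u_j\to a$.}
\end{align}
Indeed, one can take the first $n$ with $b_n\le au_j$.

\subsection{Auxiliary Lemmas}

The first lemma is a version of the covering argument of Devroye and Wagner (1980).

\begin{lemma}\label{lem:mass}
There is a constant $C$ depending only on $d$ such that for all $\nu\in\mathcal G$, $h>0$, $x\in\R^d$, $0<\eta\le1$, $R\ge0$ and $|\alpha|\le3$,
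\begin{align}
&\int e^{-\eta\|x-y\|/h}\rho_h^\nu(dy)\le C\eta^{-d},\label{mass1}\\
&\int_{\|x-y\|\ge Rh}\Big|(\partial^\alpha K)\Big(\frac{x-y}h\Big)\Big|\,\rho_h^\nu(dy)\le Ce^{-R}.\label{mass2}
\end{align}
In particular $h^{|\alpha|}|\partial^\alpha t_h^\nu|\le C$, and $h^{|\alpha|}|\partial^\alpha\wh r_*|\le CC_u$ under assumption {\bf R}.
\end{lemma}

\begin{proof}
If $Q$ has diameter at most $h$, then $F_h^\nu\ge e^{-1/2}\nu(Q)$ on $Q$, and hence $\rho_h^\nu(Q)\le e^{1/2}$. Summing over a grid of cubes of diameter $h$ gives (\ref{mass1}). Then (\ref{mass2}) follows from $|\partial^\alpha K(u)|\le Ce^{-2\|u\|}$. For the last statement take $R=0$, with $\nu$ the empirical measure of the $X_i$ in the case of $\wh r_*$.
\end{proof}

\begin{lemma}\label{lem:cont}$\;$
\begin{itemize}
\item[(1)] If $F_1^{\nu_j}(0)=1$ and $\sup_jF_m^{\nu_j}(0)<\infty$ for every $m$, then $(\nu_j)$ has a vaguely convergent subsequence, and every such subsequence converges in $\mathcal G$.
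\item[(2)] The quantities $F_a^\nu(z)$, $\nu_{z,a}$ and $\partial^\alpha t_a^\nu(z)$, $|\alpha|\le2$, are jointly continuous in $(\nu,z,a)\in\mathcal G\times\R^d\times(0,\infty)$.
\item[(3)] The laws of the random measures $\mu_{X,h}$, $h>0$, are tight in $\mathcal G$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The $\nu_j$ are uniformly bounded on compact sets, and $(K_m\nu_j)_j$ is tight because $K_m/K_{m+1}$ vanishes at infinity.

(2) Let $(\nu_j,z_j,a_j)\to(\nu,z,a)$. For $m>2a$, the functions $K_{a_j}(z_j-\cdot)/K_m$ converge uniformly to a bounded continuous function. This gives the continuity of $F$, and by (1) that of the blow-up. Thus $F_{a_j}^{\nu_j}$ converges locally uniformly to the positive function $F_a^\nu$, so $\rho_{a_j}^{\nu_j}\to\rho_a^\nu$ vaguely. The tail bound (\ref{mass2}) now gives the continuity of $\partial^\alpha t$.

(3) Since $K(u)\le e^{1/2}e^{-\|u\|}$, Fubini's theorem and (\ref{mass1}) with $\eta=1/m$ give
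\[
\E F_m^{\mu_{X,h}}(0)=\iint K_{mh}(x-y)\rho_h(dx)\mu(dy)\le Cm^d .
\]
By Markov's inequality, with probability at least $1-\epsilon$ we have $F_m^{\mu_{X,h}}(0)\le 2^mCm^d/\epsilon$ for all $m$. Together with $F_1^\nu(0)=1$, these bounds define a compact set by (1).
\end{proof}

The function $a\mapsto F_a^\nu(z)$ is, up to a change of variable, the Laplace transform of the image of $\nu$ under $y\mapsto\|y-z\|^2$. By the uniqueness theorem for Laplace transforms, if $F_1^\nu(0)=1$ then
\begin{align}\label{laplace}
\nu\in\mathcal U\iff F_a^\nu(z)=F_a^\nu(0)\text{ for all $z\in\supp\nu$ and all rational $a>0$.}
\end{align}
If $\nu_j\to\nu$, every point of $\supp\nu$ is a limit of points of $\supp\nu_j$. So (\ref{laplace}) also confirms that $\mathcal U$ is closed.

\begin{lemma}\label{lem:analytic}
Let $V$ be a $k$-dimensional linear subspace of $\R^d$.
\begin{itemize}
\item[(1)] Let $\rho$ be a measure on $V$ with $\sup_z\rho(B(z,1))<\infty$. Then $K*\rho$ is real analytic. If it is constant on $V$, then $\rho$ is a multiple of $\mathcal H^k|_V$.
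\item[(2)] Let $g\not\equiv0$ be real analytic on $V$ and vanish on a nonempty set $Z\subset V$. Then some nonempty relatively open subset of $Z$ lies in a smooth $(k-1)$-dimensional submanifold of $V$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The integral defining $K*\rho$ converges locally uniformly on $\mathbb C^d$, which gives analyticity. View $\rho$ as a tempered distribution on $V$. If $K*\rho$ is constant on $V$, the product of the Fourier transforms of $K|_V$ and $\rho$ is a point mass at the origin. The first factor is smooth and has no zeros, so the second is a point mass at the origin.

(2) Choose $\alpha$ of least order such that $\partial^\alpha g(z)\neq0$ for some $z\in Z$. It exists by analyticity, and $|\alpha|\ge1$. Write $\partial^\alpha=\partial_i\partial^\beta$. Then $\partial^\beta g$ vanishes on $Z$ and has a nonzero gradient at $z$, so the implicit function theorem applies.
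\end{proof}

Let $T(\nu,x)$ be the closed set of all limits in $\mathcal G$ of $\nu_{x,u_j}$ with $u_j\to0$. Call $\nu$ \emph{tempered} if $F_a^\nu(0)$ grows at most polynomially as $a\to\infty$. Part (3) of the next lemma is the principle of Preiss (1987) that tangents of tangents are tangents. We include the proof because our topology is stronger than the vague one.

\begin{lemma}\label{lem:tangent}$\;$
\begin{itemize}
\item[(1)] For $\nu\in\mathcal G$ and $\nu$-almost every $x$, the set $T(\nu,x)$ contains a tempered measure.
\item[(2)] If $x$ is a density point of $E$ for $\mu$, $\mu_{x,u_j}\to\nu$ with $u_j\to0$, and $z\in\supp\nu$, then there are $z_j\to z$ with $x+u_jz_j\in E$.
\item[(3)] For $\mu$-almost every $x$, if $\nu\in T(\mu,x)$ and $z\in\supp\nu$, then $T(\nu,z)\subset T(\mu,x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) For almost every $x$, the continuous function $h^{-d-1}F_h^\nu(x)$ tends to infinity as $h\to0$. Let $u_j$ be the largest $h\le1$ at which it is at least $j$. Then $u_j\to0$ and $F_{au_j}^\nu(x)\le a^{d+1}F_{u_j}^\nu(x)$ for $1\le a\le1/u_j$. Apply Lemma~\ref{lem:cont}(1).

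(2) Fix $\epsilon>0$. The mass $\mu_{x,u_j}(B(z,\epsilon))$ is eventually bounded away from zero. The $\mu_{x,u_j}$-mass of $\{y\in B(z,\epsilon):x+u_jy\notin E\}$ is $o(1)\,\mu_{x,u_j}(B(0,\|z\|+\epsilon))=o(1)$. So for large $j$ some $y\in B(z,\epsilon)$ has $x+u_jy\in E$.

(3) For $O$ in a countable base of $\mathcal G$ and $m\ge1$, consider the closed set
\[
E_{O,m}=\{y:\mu_{y,h}\notin O\text{ for all }h<1/m\}.
\]
Almost every $x$ is a density point of each of these sets that contains it. Fix such an $x$, and let $\mu_{x,u_j}\to\nu$, $z\in\supp\nu$ and $a>0$. If $\nu_{z,a}\notin T(\mu,x)$, then $x\in E_{O,m}$ for some $m$ and some $O\ni\nu_{z,a}$. Take $z_j$ as in (2) for this set. By (\ref{scaling}) and Lemma~\ref{lem:cont}(2), $\mu_{x+u_jz_j,\,au_j}\to\nu_{z,a}\in O$, which contradicts $x+u_jz_j\in E_{O,m}$. Hence $\nu_{z,a}\in T(\mu,x)$ for all $a$, and we conclude because $T(\mu,x)$ is closed.
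\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}

\begin{proof}
(1) We have $F_{2h}(x)/F_h(x)\to2^k$. Since $F_h(x)$ is monotone in $h$, this gives $\log F_h(x)/\log h\to k$. The ratio $\mu(B(x,h))/F_h(x)=\mu_{x,h}(B(0,1))$ stays between two positive constants for small $h$, and the claim follows.

(2) If $\mu$ is $k$-rectifiable, then at almost every $x$ the measures $h^{-k}\mu(x+h\,\cdot)$ converge vaguely to $\theta\mathcal H^k|_V$ for some $0<\theta<\infty$ and some $k$-dimensional subspace $V$ (Mattila, 1995b, Chapter 16). Rectifiable measures of different dimensions are mutually singular. By the density theorem, the same convergence therefore holds for a finite sum, with $k$ depending on $x$. Since $\mu$ is finite, $\sup_{a>0}a^{-k}\mu(B(x,a))<\infty$ at such a point. Hence $F_{mh}(x)/F_h(x)$ is bounded as $h\to0$ for each $m$, and Lemma~\ref{lem:cont}(1) gives convergence in $\mathcal G$.

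(3) This follows from $\mathcal F_k\subset\mathcal U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

\begin{proof}
Fix $x$ such that $\mu(B(x,h))\ge c_xh^d$ for all $h\le1$, with $c_x>0$. Fix $R\ge1$ and $|\alpha|\le1$. Write $h=h_n$, $B_n=B(x,Rh)$, $\psi_n(y)=(\partial^\alpha K)((x-y)/h)$ and $\wh F(y)=n^{-1}\sum_jK_h(y-X_j)$. By (\ref{mass2}) for the empirical measure,
\begin{align}\label{truncated}
h^{|\alpha|}\partial^\alpha\wh r_*(x)=\frac1n\sum_{i:X_i\in B_n}\frac{\wt Y_i\psi_n(X_i)}{\wh F(X_i)}+O(e^{-R}),
\end{align}
where the implied constant depends only on $d$ and $C_u$.

For $y\in B_n$ we have $F_h(y)\ge e^{-(R+1)^2/2}c_xh^d$. Given $X_i=y$, the variable $n\wh F(X_i)-1$ is a sum of $n-1$ independent $[0,1]$-valued variables with mean $F_h(y)$. The Chernoff bound and a union bound show that for each $\epsilon\in(0,1)$ and large $n$,
\[
\mathbb P\Big(\max_{i:X_i\in B_n}\Big|\frac{\wh F(X_i)}{F_h(X_i)}-1\Big|>\epsilon\Big)\le2n\exp(-c\,\epsilon^2nh^d),
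\]
where $c$ depends on $x$ and $R$. This is summable by {\bf H}. Also $n^{-1}\sum_i|\psi_n(X_i)|/\wh F(X_i)\le C$ by Lemma~\ref{lem:mass}. Hence replacing $\wh F$ by $F_h$ in (\ref{truncated}) changes the sum by $o(1)$ almost surely.

The resulting sum is the average of the i.i.d.\ variables $Z_i=\wt Y_i\psi_n(X_i)\mathbf 1(X_i\in B_n)/F_h(X_i)$. They satisfy $|Z_i|\le Ch^{-d}$ and $\E|Z_i|\le C$, so $\E Z_i^2\le Ch^{-d}$. By Bernstein's inequality and {\bf H}, the average differs from its mean by $o(1)$ almost surely. By the continuity of $\wt r$ and (\ref{mass2}), the mean is
\[
\int_{B_n}\wt r\,\psi_n\,d\rho_h=\wt r(x)\,h^{|\alpha|}\partial^\alpha t_h(x)+o(1)+O(e^{-R}).
\]
Letting $R\to\infty$ through the integers proves the pointwise statements. The integrated statement follows from Fubini's theorem and bounded convergence.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:entropy} and Theorem~\ref{thm:consistency}}

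\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Write $\delta=\delta(h)$. Let $(X,X')$ have the law
\[
Q(dx,dy)=\frac{K_h(x-y)}{F_h(x)}\,\mu(dx)\mu(dy),
\]
and let $Q'$ be the law of $(X',X)$. Then $X\sim\mu$, $X'\sim t_h\mu$, and $\Gamma(h)$ is the $L_1$ distance between $Q$ and $Q'$. Passing to marginals gives $\delta\le\Gamma(h)$. Since $dQ/dQ'=F_h(y)/F_h(x)$, Pinsker's inequality gives
\begin{align}\label{pinsker}
\tfrac12\Gamma(h)^2\le\E\big[\log F_h(X')-\log F_h(X)\big].
\end{align}

We split $\log F_h$ into a slowly varying part and a part with an exponential moment. For $0<\eta\le1$ let
\[
G(x)=e^{1/2}\int e^{-\eta\|x-y\|/h}\mu(dy),\qquad\psi=\log G-\log F_h .
\]
The function $\log G$ is Lipschitz with constant $\eta/h$. Also $\psi\ge0$, because $K(u)\le e^{1/2}e^{-\eta\|u\|}$. By Fubini's theorem and (\ref{mass1}),
\[
\int e^\psi d\mu=\int G\,d\rho_h\le C\eta^{-d},\qquad
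\E\frac{\|X-X'\|}h=\iint\frac{\|x-y\|}hK_h(x-y)\rho_h(dx)\mu(dy)\le C .
\]
As $t_h$ is bounded, both $\psi(X)$ and $\psi(X')$ are integrable. So the right-hand side of (\ref{pinsker}) equals
\[
\E\big[\log G(X')-\log G(X)\big]+\int(1-t_h)\psi\,d\mu\le C\eta+\int(1-t_h)_+\,\psi\,d\mu .
\]
If $\delta=0$, let $\eta\to0$. Otherwise $(2/\delta)(1-t_h)_+\,\mu$ is a probability measure, because $\int t_h\,d\mu=1$. Jensen's inequality for this measure and the bound $(1-t_h)_+\le1$ give
\[
\int(1-t_h)_+\,\psi\,d\mu\le\frac\delta2\log\Big(\frac2\delta\int e^\psi d\mu\Big)\le\frac\delta2\log\frac{2C}{\delta\eta^d}.
\]
Taking $\eta=\delta/2\le1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
By Theorem~\ref{thm:reduction}, almost surely
\[
\int|\wh r_*-\wt r|\,d\mu=\int\wt r\,|t_{h_n}-1|\,d\mu+o(1).
\]
The last integral lies between $C_\ell\delta(h_n)$ and $C_u\delta(h_n)$. So (1) and (2) are equivalent and imply almost sure convergence. Proposition~\ref{prop:entropy} shows that (2) and (3) are equivalent.

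By Lemma~\ref{lem:cont}(3) and Prokhorov's theorem, (4) holds if and only if every weak limit $\Pi$ of the laws of $\mu_{X,u_j}$, with $u_j\to0$, is carried by $\mathcal U$.

Assume (4). By (\ref{scaling}), $\delta(h)$ is the expectation at $\nu=\mu_{X,h}$ of the bounded continuous function $\nu\mapsto|t_1^\nu(0)-1|$. This function vanishes on $\mathcal U$, since $F_1^\nu=1$ on $\supp\nu$ for $\nu\in\mathcal U$. Hence $\delta(h)\to0$ as $h\to0$, which gives (2).

Assume (3), and let $\Pi$ and $u_j$ be as above. Define
\[
\Phi(\nu,a)=\int K_a(z)\Big|\frac1{F_a^\nu(0)}-\frac1{F_a^\nu(z)}\Big|\,\nu(dz).
\]
The integrand is nonnegative and jointly continuous, so $\Phi$ is lower semicontinuous. A change of variables gives $\E\Phi(\mu_{X,u},a)=\Gamma(au)$. Fix $a>0$ and use (\ref{allscales}) to find $n_j$ with $a_j=h_{n_j}/u_j\to a$. By the portmanteau theorem,
\[
\int\Phi(\nu,a)\,\Pi(d\nu)\le\liminf_j\E\Phi(\mu_{X,u_j},a_j)=\liminf_j\Gamma(h_{n_j})=0 .
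\]
So for $\Pi$-almost every $\nu$ and all rational $a>0$, the continuous function $F_a^\nu$ equals $F_a^\nu(0)$ on $\supp\nu$. By (\ref{laplace}), $\Pi(\mathcal U)=1$, which gives (4).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights}}

\begin{proof}
Let $\mathcal R$ be the set of measures $\nu$ with $0\in\supp\nu$ that satisfy the bounds in (\ref{ahlfors}) for all radii $a>0$. Consider a sequence of measures whose supports contain $0$ and which satisfy these bounds up to radii tending to infinity. The upper bound gives a vaguely convergent subsequence. Along it, the lower bound shows that every accumulation point of the supports belongs to the support of the limit, and the limit is in $\mathcal R$. We also recall that for $\nu\in\mathcal R$, every nonempty relatively open subset of $\supp\nu$ has Hausdorff dimension $s$.

Say that $\nu\in\mathcal R$ is \emph{balanced at $a$} if there is a nonnegative measure $\rho$ on $\supp\nu$ such that $K_a*\rho=1$ on $\supp\nu$. Such a $\rho$ gives mass at most $e^{1/2}$ to each set of diameter at most $a$. Hence any sequence of such measures has a vaguely convergent subsequence along which $K_a*\rho$ converges locally uniformly. It follows that being balanced at $a$ is preserved under vague limits in $\mathcal R$.

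{\bf Step 1.} Let $u_j\to0$, and let $\mathcal A\subset(0,\infty)$ be countable. Suppose that for each $a\in\mathcal A$ there are $a_j\to a$ with $e(a_ju_j)\to0$. We show that some $\nu\in\mathcal R$ is balanced at every $a\in\mathcal A$.

For a given $a$, choose finite measures $\lambda_j$ on $\supp\mu$ such that $E_j=|K_{a_ju_j}*\lambda_j-\wt r|$ tends to zero in $L_1(\mu)$, and put
\[
W_j(x)=u_j^{-s}\int E_j(y)\,e^{-\|x-y\|/u_j}\mu(dy).
\]
By (\ref{ahlfors}), $\int W_j\,d\mu\le C\int E_j\,d\mu\to0$. After passing to a diagonal subsequence, we can fix $x\in\supp\mu$ such that $W_j(x)\to0$ for all $a\in\mathcal A$. Passing to a further subsequence, $\nu_j=u_j^{-s}\mu(x+u_j\,\cdot)$ converges vaguely to some $\nu\in\mathcal R$.

Fix $a\in\mathcal A$, and let $\lambda_j'=\lambda_j(x+u_j\,\cdot)$ and $g_j=K_{a_j}*\lambda_j'$. Then
\begin{align}\label{localerror}
\int|g_j(z)-\wt r(x+u_jz)|\,e^{-\|z\|}\nu_j(dz)=W_j(x)\to0 .
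\end{align}
In particular $\int g_j(z)e^{-\|z\|}\nu_j(dz)$ is bounded. For $y\in\supp\nu_j$ and large $j$, the lower bound in (\ref{ahlfors}) gives
\[
\int K_{a_j}(z-y)e^{-\|z\|}\nu_j(dz)\ge c\,e^{-\|y\|},
\]
with $c$ depending on $a$. By Fubini's theorem, $\int e^{-\|y\|}\lambda_j'(dy)$ is therefore bounded. Along a subsequence, $\lambda_j'$ converges vaguely to a measure $\lambda$ on $\supp\nu$, and $g_j\to K_a*\lambda$ locally uniformly. By (\ref{localerror}) and continuity, $K_a*\lambda=\wt r(x)$ on $\supp\nu$. Thus $\lambda/\wt r(x)$ balances $\nu$ at $a$.

{\bf Step 2.} We prove (1). Suppose that $e(h_n)\to0$. By (\ref{allscales}) and Step 1, the set $\mathcal R_0$ of measures in $\mathcal R$ that are balanced at $2^m$ for every $m\in\mathbb Z$ is nonempty. It is closed under vague limits, and under the maps $\nu\mapsto2^{js}\nu(z+2^{-j}\,\cdot)$ for $z\in\supp\nu$ and $j\in\mathbb Z$. Choose $\nu\in\mathcal R_0$ whose support spans a subspace $V$ of the least possible dimension $k$, and let $\rho$ balance $\nu$ at $1$.

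If $K*\rho-1$ is not identically zero on $V$, Lemma~\ref{lem:analytic}(2) gives a point $z\in\supp\nu$ near which $\supp\nu$ lies in a smooth $(k-1)$-dimensional submanifold. A vague limit point of $2^{js}\nu(z+2^{-j}\,\cdot)$ as $j\to\infty$ then belongs to $\mathcal R_0$ and is carried by the tangent space at $z$. This contradicts the choice of $k$. Hence $K*\rho=1$ on $V$, and $\rho$ is a positive multiple of $\mathcal H^k|_V$ by Lemma~\ref{lem:analytic}(1). Since $\rho$ is carried by $\supp\nu$, we get $\supp\nu=V$. So $s=k$ is an integer.

{\bf Step 3.} We prove (2). Suppose that $e(u_j)\to0$ for some $u_j\to0$. Step 1 with $\mathcal A=\{1\}$ gives $\nu\in\mathcal R$ that is balanced at $1$ by some $\rho$. Apply Lemma~\ref{lem:analytic} with $V=\R^d$. If $K*\rho\equiv1$, then $\supp\nu=\R^d$ and $s=d$. Otherwise a nonempty relatively open subset of $\supp\nu$ lies in a hypersurface, and $s\le d-1$. Both cases are excluded.
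\end{proof}

\subsection{Proofs of Theorem~\ref{thm:flat} and Corollary~\ref{cor:rect}}

The main step is the following deterministic statement.

\begin{proposition}\label{prop:flat}
Let $b_n>0$ satisfy $b_n\to0$ and $b_{n+1}/b_n\to1$. Then $\mu$ is flat at $\mu$-almost every point $x$ at which $b_n\nabla t_{b_n}(x)\to0$.
\end{proposition}

\begin{proof}
For integers $l,m\ge1$ consider the closed sets
\[
E_{l,m}=\{y:\;b_n\|\nabla t_{b_n}(y)\|\le1/l\text{ for all }n\ge m\}.
\]
Fix $x$ with $b_n\nabla t_{b_n}(x)\to0$. Discarding a null set, we may assume that $x$ is a density point of every $E_{l,m}$ that contains it, and that parts (1) and (3) of Lemma~\ref{lem:tangent} hold for $\mu$ at $x$. Write $T=T(\mu,x)$, which is nonempty.

{\bf Step 1.} We show that every $\nu\in T$ satisfies
\begin{align}\label{critical}
\nabla t_a^\nu(z)=0\quad\text{for all $a>0$ and all $z\in\supp\nu\cup\{0\}$.}
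\end{align}
Let $\mu_{x,u_j}\to\nu$. Fix $l$ and choose $m$ with $x\in E_{l,m}$. There are $z_j\to z$ with $x+u_jz_j\in E_{l,m}$: use Lemma~\ref{lem:tangent}(2) if $z\in\supp\nu$, and take $z_j=0$ if $z=0$. By (\ref{allscales}), choose $n_j$ with $a_j=b_{n_j}/u_j\to a$. Then (\ref{scaling}) gives, for large $j$,
\[
a_j\|\nabla t_{a_j}^{\mu_{x,u_j}}(z_j)\|=b_{n_j}\|\nabla t_{b_{n_j}}(x+u_jz_j)\|\le1/l .
\]
Let $j\to\infty$, using Lemma~\ref{lem:cont}(2), and then let $l\to\infty$.

{\bf Step 2.} Let $k$ be the least dimension of a linear subspace that carries some member of $T$. We show that if $\nu\in T$ is tempered and is carried by a $k$-dimensional subspace $V$, then $\nu\in\mathcal F_k$. This is clear for $k=0$, so let $k\ge1$.

Suppose that the derivative of $t_1^\nu$ in some direction of $V$ is not identically zero on $V$. By (\ref{critical}) and Lemma~\ref{lem:analytic}(2), a nonempty relatively open subset of $\supp\nu$ lies in a smooth $(k-1)$-dimensional submanifold. This subset has positive $\nu$-measure, so by Lemma~\ref{lem:tangent}(1) it contains a point $z$ with $T(\nu,z)\ne\emptyset$. The members of $T(\nu,z)$ belong to $T$ and are carried by the tangent space at $z$. This contradicts the choice of $k$.

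Hence $t_1^\nu$ is constant on $V$, and $\rho_1^\nu$ is a positive multiple of $\mathcal H^k|_V$ by Lemma~\ref{lem:analytic}(1). In other words $\nu=g\,\mathcal H^k|_V$, where $g$ is a positive multiple of $F_1^\nu|_V$. Let $\phi_m$ be the density of the normal distribution $N(0,mI)$ on $V$. Then $g=\kappa\,\phi_1*g$ for a constant $\kappa>0$, and iteration gives
\[
g(0)=\kappa^m(\phi_m*g)(0)=\kappa^m(2\pi m)^{-k/2}F_{\sqrt m}^\nu(0),\qquad m\ge1 .
\]
The last factor is at least one and grows at most polynomially, so $\kappa=1$. The Fourier transform of the tempered distribution $g$ is therefore annihilated by $1-e^{-\|\omega\|^2/2}$, which equals $\|\omega\|^2$ times a smooth positive function. Thus $g$ is harmonic on $V$. Being positive, it is constant by Liouville's theorem. Since $F_1^\nu(0)=1$, we get $\nu\in\mathcal F_k$.

A measure of this kind exists. Indeed, take a member of $T$ carried by a $k$-dimensional subspace, and pass to a tempered tangent at a typical point of its support by Lemma~\ref{lem:tangent}. Writing $\Delta(\nu)=D(\nu,\mathcal F_k)$, we conclude that
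\begin{align}\label{liminf}
\liminf_{h\to0}\Delta(\mu_{x,h})=0 .
\end{align}

{\bf Step 3.} We show that the lower limit in (\ref{liminf}) is a limit. If $\sigma\in\mathcal F_k$ is carried by $V$, then $\sigma_{0,a}=\sigma$ for all $a$, $F_2^\sigma(0)=2^k$, and $t_1^\sigma(z)=\exp(-\|Jz\|^2/2)$, where $J$ is the orthogonal projection onto $V^\perp$. By Lemma~\ref{lem:cont}(2) and the compactness of $\mathcal F_k$, there is $\epsilon_0>0$ such that $\Delta(\nu)\le\epsilon_0$ implies
\begin{align}\label{nearflat}
F_2^\nu(0)\le2^{k+1}\quad\text{and}\quad\|\nabla^2t_1^\nu(0)+J\|_{\rm op}\le1/2
\end{align}
for some orthogonal projection $J$ of rank $d-k$.

Suppose that $\limsup_{h\to0}\Delta(\mu_{x,h})>\epsilon$ for some $\epsilon\in(0,\epsilon_0]$. Choose $v_j\to0$ with $\Delta(\mu_{x,v_j})\to0$. For large $j$, let $u_j$ be the largest $h<v_j$ with $\Delta(\mu_{x,h})=\epsilon$. Then $\Delta(\mu_{x,h})\le\epsilon$ for $u_j\le h\le v_j$. Moreover $v_j/u_j\to\infty$, since otherwise a subsequence of $\mu_{x,u_j}$ would converge to $\sigma_{0,a}=\sigma$ for some $\sigma\in\mathcal F_k$ and $a>0$.

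By (\ref{nearflat}), $F_{2^mu_j}(x)\le2^{m(k+1)}F_{u_j}(x)$ whenever $2^mu_j\le v_j$. So by Lemma~\ref{lem:cont}, a subsequence of $\mu_{x,u_j}$ converges to a tempered $\nu\in T$ with
\[
\Delta(\nu)=\epsilon,\qquad\Delta(\nu_{0,a})\le\epsilon\quad\text{for all }a\ge1 .
\]
Let $H_a=a^2\nabla^2t_a^\nu(0)=\nabla^2t_1^{\nu_{0,a}}(0)$, and let $H$ be a limit point of these bounded matrices as $a\to\infty$. By (\ref{nearflat}), $\|H+J\|_{\rm op}\le1/2$ for some orthogonal projection $J$ of rank $d-k$. So $H$ is injective on the range of $J$, and $\dim\ker H\le k$.

The third derivatives of $t_a^\nu$ are bounded by $Ca^{-3}$, by Lemma~\ref{lem:mass}. For $z\in\supp\nu$, (\ref{critical}) and a Taylor expansion therefore give
\[
0=a^2\big[\nabla t_a^\nu(z)-\nabla t_a^\nu(0)\big]=H_az+O(\|z\|^2/a).
\]
Letting $a\to\infty$ shows that $\supp\nu\subset\ker H$. By Step 2, $\nu\in\mathcal F_k$, which contradicts $\Delta(\nu)=\epsilon$.
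\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Every $\sigma\in\mathcal F_k$ has $t_1^\sigma(0)=1$ and $\nabla t_1^\sigma(0)=0$. So if $\mu$ is flat at $x$, then $t_h(x)\to1$ and $h\nabla t_h(x)\to0$, by (\ref{scaling}) and Lemma~\ref{lem:cont}(2). Part (1) now follows from Theorem~\ref{thm:reduction} and (\ref{mstar}).

At almost every other point, Proposition~\ref{prop:flat} gives $\limsup h_n\|\nabla t_{h_n}(x)\|>0$. Since $\wt r(x)\ge C_\ell$, Theorem~\ref{thm:reduction} gives the same for $\nabla\wh r_*(x)$. The statement on $\wh m_*$ follows from (\ref{mstar}), because $\wh r_*\le CC_u$ by Lemma~\ref{lem:mass}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rect}]
By Theorem~\ref{thm:flat}, the stated convergence holds if and only if $\mu$ is flat almost everywhere. Rectifiable measures have this property by Lemma~\ref{lem:basic}(2). Conversely, the density bounds give local dimension $s$, so flatness can only hold with $k=s$, by Lemma~\ref{lem:basic}(1). In particular $s$ is an integer.

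We then apply the Marstrand-Mattila criterion (Mattila, 1995b, Theorem 16.7). It states that, under the assumed density bounds with integer $s$, the measure $\mu$ is $s$-rectifiable if at almost every $x$ each nonzero vague limit of $c_j\mu(x+u_j\,\cdot)$, with $c_j>0$ and $u_j\to0$, is a multiple of $\mathcal H^s$ on an $s$-dimensional subspace. This condition holds at every point where $D(\mu_{x,h},\mathcal F_s)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:modes}}

\begin{proof}
By (\ref{allscales}), choose $n_j\to\infty$ such that $b_j=h_{n_j}$ satisfies $b_je^{\sqrt j}\to1$. Then $b_{j+1}/b_j\to1$, and $\sum_jb_j^\eta<\infty$ for every $\eta>0$. With $\wh r_*$ computed from $n_j$ observations, let
\[
Z_{j,l}=\{x\in I:\;b_j|\wh r_*^{\,\prime}(x)|>1/l\},\qquad Z=\bigcup_{l\ge1}\bigcap_{m\ge1}\bigcup_{j\ge m}Z_{j,l}.
\]
By Proposition~\ref{prop:flat} for the sequence $(b_j)$, Theorem~\ref{thm:reduction} and Fubini's theorem, $\mu(N\setminus Z)=0$ almost surely. Hence $Z$ has Hausdorff dimension at least $\gamma$ almost surely.

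The function $\wh r_*$ is analytic and nonconstant, so it has at most $2\wh M_n+2$ intervals of monotonicity in $I$. It is bounded by Lemma~\ref{lem:mass}, so its total variation on $I$ is at most $C(1+\wh M_n)$. The same lemma gives $|\wh r_*^{\,\prime\prime}|\le Cb_j^{-2}$ for $n=n_j$. Therefore $|\wh r_*^{\,\prime}|\ge1/(2lb_j)$ within distance $cb_j/l$ of any point of $Z_{j,l}$, where we may take $c<1/2$. For large $j$, each point of a $b_j$-separated subset of $Z_{j,l}$ thus contributes at least $c/(2l^2)$ to the total variation on $I$. It follows that $Z_{j,l}$ can be covered by $Cl^2(1+\wh M_{n_j})$ intervals of length $2b_j$.

Suppose that the upper limit in the theorem is less than $\gamma$. Then $1+\wh M_{n_j}\le b_j^{-\gamma'}$ for some $0<\gamma'<\gamma$ and all large $j$. For every $\eta>0$, the $(\gamma'+\eta)$-th powers of the lengths of the intervals covering $\bigcup_{j\ge m}Z_{j,l}$ sum to at most $Cl^2\sum_{j\ge m}b_j^\eta$ when $m$ is large. This tends to zero as $m\to\infty$. So $Z$ has Hausdorff dimension at most $\gamma'$, which happens with probability zero.
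\end{proof}

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:examples}}

\begin{proof}
(1) Every dyadic subinterval of $[0,1]$ has positive mass. It is classical that $\mu$ has local dimension $\gamma\in(0,1)$ almost everywhere, and hence is singular and vanishes on sets of Hausdorff dimension less than $\gamma$ (Falconer, 1997, Chapter 10). By Lemma~\ref{lem:basic}(1) it is flat almost nowhere, so Theorem~\ref{thm:modes} applies.

Let $h=2^{-j}$, and let $L(x)$ be the dyadic interval of length $h$ that contains $x$. Summing over these intervals $L$,
\[
\E\frac{F_h(X)}{\mu(L(X))}\le\int\sum_L\sup_{x\in L}K_h(x-y)\,\mu(dy)\le C .
\]
The restriction of $\mu$ to $L(X)$ is a scaled copy of $\mu$. So with probability at least $1/2$, the blow-up $\mu_{X,h}$ lies in the closed set
\[
\mathcal D=\{\nu\in\mathcal G:\;\nu\ge(2C)^{-1}\mu(\theta+\cdot)\text{ for some }\theta\in[0,1]\}.
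\]
Suppose that $\nu\in\mathcal D\cap\mathcal U$. Then $\nu=\rho_1^\nu$, and the analytic function $K*\nu$ equals one on $\supp\nu$, which contains an interval. By Lemma~\ref{lem:analytic}(1), $\nu$ is a multiple of Lebesgue measure, which cannot dominate a nonzero singular measure. Thus $\mathcal D\cap\mathcal U=\emptyset$, while every limit law of $\mu_{X,2^{-j}}$ gives mass at least $1/2$ to $\mathcal D$. So $\mu$ is not asymptotically uniform.

\medskip
For (2) and (3) we use the following construction. Take integers $N_k\ge2$ and lengths $\ell_k>0$ such that, with $g_k=\ell_k/N_k$,
\begin{align}\label{lacunary}
\ell_{k+1}\le g_k/4\quad\text{and}\quad\ell_{k+1}/g_k\to0 .
\end{align}
Let $\mu$ be the law of $\sum_{k\ge1}\ell_k\zeta_k\in\mathbb C=\R^2$, where the digits $\zeta_k$ are independent and $\zeta_k$ is uniform on the $N_k$-th roots of unity. If the digits of two points first differ at index $k$, their distance is within $4\ell_{k+1}\le g_k$ of $\ell_k|\zeta_k-\zeta_k'|$, and the latter is at least $4g_k$.

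We claim that $\mu$ is asymptotically uniform. Let $\beta_k=\sqrt{g_k\ell_{k+1}}$, and for small $h$ define $k$ by $\beta_k<h\le\beta_{k-1}$. Then $\ell_{k+1}/h\to0$ and $g_{k-1}/h\to\infty$ as $h\to0$. For $x\in\supp\mu$, all points of the support in $B(x,g_{k-1})$ share their first $k-1$ digits with $x$. Moving each point with these digits by at most $4\ell_{k+1}=o(h)$ turns that part of $\mu$ into a multiple of the counting measure on the vertices of a regular $N_k$-gon, one of which is $x$.

Hence any limit $\nu$ of $\mu_{x_j,u_j}$, with $x_j\in\supp\mu$ and $u_j\to0$, is a vague limit of multiples $\lambda_j$ of counting measures on regular polygons with a vertex at $0$. For continuous $\varphi$ with compact support, $\int\varphi(\|y-z\|)\lambda_j(dy)$ has the same value for all $z\in\supp\lambda_j$. In the limit, $\int\varphi(\|y-z\|)\nu(dy)=\int\varphi(\|y\|)\nu(dy)$ for all $z\in\supp\nu$, so $\nu\in\mathcal U$. The claim now follows from Lemma~\ref{lem:cont}(3).

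\medskip
(2) Take $N_k=k+k_0$, $\ell_1=1$ and $\ell_{k+1}=\ell_kN_k^{-1/s}$. Then (\ref{lacunary}) holds if $k_0$ is large. For $x\in\supp\mu$,
\[
\mu(B(x,4\ell_{k+1}))=(N_1\cdots N_k)^{-1}=\ell_{k+1}^s .
\]
Since $\log\ell_{k+1}/\log\ell_k\to1$, the local dimension at $x$ is $s$.

\medskip
(3) Take $N_k=k+3$, $\ell_1=1$ and $\ell_{k+1}=\ell_k/N_k$, and let $\mu$ be the law of
\[
\Big(\sum_{k\text{ odd}}\ell_k\zeta_k,\;\sum_{k\text{ even}}\ell_k\zeta_k\Big)\in\mathbb C^2=\R^4 .
\]
The two components are independent. Each satisfies (\ref{lacunary}) after reindexing, because $\ell_{k+2}/g_k=1/N_{k+1}$. The Gaussian kernel factorizes, so $t_h$ is the product of the corresponding functions of the two components. Hence $\delta(h)$ is at most the sum of its values for the components. By the equivalence of (2) and (4) in Theorem~\ref{thm:consistency}, $\mu$ is asymptotically uniform.

If the digits of two points first differ at index $k$, their Euclidean distance lies between $\frac34d^*$ and $\frac94d^*$, where $d^*=\ell_k|\zeta_k-\zeta_k'|\ge4\ell_{k+1}$. For $2\ell_{k+1}\le a<2\ell_k$, the set of points within $d^*$-distance $a$ of a given point is obtained by fixing the first $k-1$ digits and allowing between $ca/\ell_{k+1}$ and $Ca/\ell_{k+1}$ values of the $k$-th digit. Each value contributes mass $(N_1\cdots N_k)^{-1}=\ell_{k+1}$. So $\mu$ is Ahlfors regular of dimension $1$.

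Finally, fix $x\in\supp\mu$ and let $h=\ell_{k+1}$. The points that share their first $k$ digits with $x$ have mass $h\ge cF_h(x)$. In the blow-up $\mu_{x,h}$, their distribution approaches the uniform distribution on a unit circle through the origin. So every limit of these blow-ups gives positive mass to a nonatomic measure on a circle, and cannot belong to $\mathcal F_1$. By Lemma~\ref{lem:basic}(1), $\mu$ is not flat at $x$. By Lemma~\ref{lem:basic}(2), it is not rectifiable.
\end{proof}

\begin{thebibliography}{}
\setlength{\itemindent}{-\leftmargin}
\makeatletter\renewcommand{\@biblabel}[1]{}\makeatother

\bibitem{cheng} Y. Cheng (1995). Mean shift, mode seeking, and clustering. \textit{IEEE Transactions on Pattern Analysis and Machine Intelligence} \textbf{17}: 790--799.

\bibitem{coifman} R.R. Coifman and S. Lafon (2006). Diffusion maps. \textit{Applied and Computational Harmonic Analysis} \textbf{21}: 5--30.

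\bibitem{comaniciu} D. Comaniciu and P. Meer (2002). Mean shift: A robust approach toward feature space analysis. \textit{IEEE Transactions on Pattern Analysis and Machine Intelligence} \textbf{24}: 603--619.

\bibitem{dk} L. Devroye and A. Krzy\.zak (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. \textit{Journal of Statistical Planning and Inference} \textbf{23}: 71--82.

\bibitem{dw} L. Devroye and T.J. Wagner (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. \textit{Annals of Statistics} \textbf{8}: 231--239.

\bibitem{falconer} K. Falconer (1997). \textit{Techniques in Fractal Geometry}. Wiley.

\bibitem{fukunaga} K. Fukunaga and L.D. Hostetler (1975). The estimation of the gradient of a density function, with applications in pattern recognition. \textit{IEEE Transactions on Information Theory} \textbf{21}: 32--40.

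\bibitem{hein} M. Hein, J.-Y. Audibert, and U. von Luxburg (2007). Graph Laplacians and their convergence on random neighborhood graphs. \textit{Journal of Machine Learning Research} \textbf{8}: 1325--1368.

\bibitem{jaye} B. Jaye and T. Merch\'an (2018). On the problem of existence in principal value of a Calder\'on-Zygmund operator on a space of non-homogeneous type. arXiv:1810.13299.

\bibitem{jones} M.C. Jones, S.J. Davies, and B.U. Park (1994). Versions of kernel-type regression estimators. \textit{Journal of the American Statistical Association} \textbf{89}: 825--832.

\bibitem{kp} B. Kirchheim and D. Preiss (2002). Uniformly distributed measures in Euclidean spaces. \textit{Mathematica Scandinavica} \textbf{90}: 152--160.

\bibitem{linton} O.B. Linton and D.T. Jacho-Ch\'avez (2010). On internally corrected and symmetrized kernel estimators for nonparametric regression. \textit{TEST} \textbf{19}: 166--186.

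\bibitem{mack} Y.P. Mack and H.-G. M\"uller (1989). Derivative estimation in nonparametric regression with random predictor variable. \textit{Sankhy\=a, Series A} \textbf{51}: 59--72.

\bibitem{marstrand} J.M. Marstrand (1964). The $(\varphi,s)$ regular subsets of $n$-space. \textit{Transactions of the American Mathematical Society} \textbf{113}: 369--392.

\bibitem{mattilaa} P. Mattila (1995a). Cauchy singular integrals and rectifiability of measures in the plane. \textit{Advances in Mathematics} \textbf{115}: 1--34.

\bibitem{mattilab} P. Mattila (1995b). \textit{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

\bibitem{mp} P. Mattila and D. Preiss (1995). Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals. \textit{Journal of the London Mathematical Society} \textbf{52}: 482--496.

\bibitem{mv} S. Mayboroda and A. Volberg (2009). Boundedness of the square function and rectifiability. \textit{Comptes Rendus Math\'ematique} \textbf{347}: 1051--1056.

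\bibitem{pigati} A. Pigati (2026). Gaussian rigidity and width of measures. arXiv:2610.20385.

\bibitem{preiss} D. Preiss (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. \textit{Annals of Mathematics} \textbf{125}: 537--643.

\bibitem{qs} W. Qiao and A. Shehu (2021). Space partitioning and regression mode seeking via a mean-shift-inspired algorithm. arXiv:2104.10103.

\bibitem{villa} M. Villa (2019). A square function involving the center of mass and rectifiability. arXiv:1910.13747.

\end{thebibliography}
\end{document}
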